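# On the Relative Expressiveness of Partially Bipolar Abstract Dialectical Frameworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the two-valued (supported) model semantics, abstract dialectical frameworks can express every set of interpretations over a fixed vocabulary, while bipolar frameworks in general cannot. We determine how much bipolarity has to be given up. Over $n\ge2$ statements, frameworks with at most $k$ non-bipolar links into each statement express all model sets if and only if $k\ge n-1-\lfloor\log_2 n\rfloor$. Up to this value, every increase of $k$ strictly adds expressiveness. As $n$ grows, all but a doubly exponentially small fraction of the model sets need exactly this value. We also show that prescribing polarities for some links between distinct statements costs no expressiveness if and only if some initial strongly connected component of the prescribed links has no cycle with an even number of attacks.

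## Introduction

When a knowledge representation language has a well-behaved fragment that is too weak for an application, one would like to leave the fragment by as little as possible. For abstract dialectical frameworks (ADFs), the best-known fragment consists of the *bipolar* ADFs, in which every link is supporting or attacking (Brewka and Woltran 2010). Links that are neither are called *dependent*.

Strass (2014) showed that ADFs realise every set of two-valued interpretations without new statements, and that no bipolar ADF over $\{x,y,z\}$ realises
$$X_1=\{\emptyset,\{x,y\},\{x,z\},\{y,z\}\}.$$
He also remarked that no single link can be blamed for this: each realisation of $X_1$ has a dependent link, but the culprits vary with the realisation. So dependent links can be moved around, and this suggests a question.

> How many links of an ADF, and which ones, can be kept supporting or attacking without losing any expressiveness?

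There is an established way of counting. An ADF is *$k$-bipolar* if each statement has at most $k$ dependent incoming links. Linsbichler et al. (2018; 2022) introduced these classes because, for fixed $k$, they retain computational advantages of bipolar ADFs. One might hope that a small $k$ restores full expressiveness.

We work with the two-valued model semantics and a fixed vocabulary of $n\ge2$ statements. Writing
$$\kappa(n)=n-1-\lfloor\log_2 n\rfloor,$$
we obtain the following answers.

- **How many?** The $k$-bipolar ADFs realise all model sets if and only if $k\ge\kappa(n)$. The classes for $k=0,1,\dots,\kappa(n)$ form a strict hierarchy (Theorem 10).
- **How often?** For large $n$, almost all model sets need exactly $k=\kappa(n)$ (Theorem 11). So do some sets with only $O(n^3\log^2n)$ models (Proposition 12).
- **Which ones?** Suppose that some links between distinct statements are prescribed to be supporting or attacking. All model sets remain realisable if and only if some initial component of the prescribed links has no cycle with an even number of attacks (Theorem 4).
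- **Who is to blame?** We characterise the sets of links between distinct statements that must contain a dependent link in all realisations of some model set (Theorem 6). This last result is complete for odd $n$. For even $n$ it excludes one class of link sets, the critical ones.

Earlier work on two-valued realisability compares bipolar with unrestricted ADFs. Strass (2015) characterised bipolar realisability and studied succinctness and additional statements. Linsbichler, Pührer and Strass (2016) gave a realisability algorithm covering several formalisms and semantics. Our Proposition 2 is in the spirit of their characterisations. To our knowledge, no model set had been shown to need two dependent links into one statement.

ADFs are Boolean networks, and their models are fixed points (Heyninck, Knorr and Leite 2024). We borrow two ideas from the theory of such networks and of signed digraphs. First, the graph argument in Theorem 4 is known from the question whether a *fully* signed network can have a fixed point at all (Aracena 2008; Bridoux et al. 2022). Second, our logarithm has the same origin as that in Thomassen's (1985) theorem that minimum out-degree $\lfloor\log_2 n\rfloor+1$ forces an even cycle. We claim no novelty for the signed version of that degree bound or for its sharpness. Our contribution is to show that these conditions govern the expressiveness of *partially* signed frameworks, and to derive the realisability results above.

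After fixing notation, we first study which links can stay bipolar. We then count them, for the worst case and for typical model sets, and close with open questions.

## Background

Throughout, $A$ is a vocabulary of $n\ge2$ statements, and $\ell=\lfloor\log_2n\rfloor$. An interpretation is identified with the set $M\subseteq A$ of its true statements. It is *odd* or *even* according to $|M|$. Its *neighbours* are the sets $M\triangle\{b\}$ for $b\in A$, where $\triangle$ is symmetric difference.

Given a model set $X\subseteq2^A$, an *isolated non-model* is an $M\notin X$ all of whose neighbours are in $X$. For the set $\mathit{Even}_A$ of all even interpretations, every odd interpretation is an isolated non-model. Note that $X_1=\mathit{Even}_{\{x,y,z\}}$.

### Abstract Dialectical Frameworks

An ADF $D$ over $A$ has an acceptance condition $C_a:2^A\to\{\mathbf t,\mathbf f\}$ for each $a\in A$, often written as a formula $\varphi_a$. We regard every pair in $A\times A$ as a link. This loses nothing, since an absent link can be treated as a redundant one.

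We say that $a$ *refutes* $M$ if either $a\in M$ and $C_a(M)=\mathbf f$, or $a\notin M$ and $C_a(M)=\mathbf t$. Specifying $C_a$ is the same as specifying which interpretations $a$ refutes. A (supported) *model* of $D$ is an interpretation that no statement refutes. The ADF *realises* $X$ if its set of models $\mathit{su}(D)$ equals $X$.

A link $(b,a)$ is *supporting* if $C_a(M)=\mathbf t$ implies $C_a(M\cup\{b\})=\mathbf t$ for all $M$. It is *attacking* if the converse implication holds for all $M$. A redundant link is both, and a *dependent* link is neither.

We write $k\text{-BADF}$ for the class of $k$-bipolar ADFs, so that $0\text{-BADF}$ is the class BADF of bipolar ADFs. As in (Strass 2014), $<_e$ and $\cong_e$ denote strict inclusion and equality of the families of model sets realisable over $A$.

**Definition 1.** The *dependency* $\mathit{dep}(X)$ of $X\subseteq 2^A$ is the least $k\ge0$ such that some $k$-bipolar ADF over $A$ realises $X$.

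### Signed Digraphs

Our digraphs have no loops. Cycles are directed and simple, and may have length two. An *initial component* is a strongly connected component that no arc enters from outside; it may be a single vertex. Every vertex is reachable from an initial component.

A *signing* labels each arc positive or negative. A cycle is *positive* if it has an even number of negative arcs. A digraph is *even* if each of its signings has a positive cycle. Seymour and Thomassen (1987) characterised even digraphs by the subgraphs they must contain. We call an even digraph *critical* if none of its proper induced subgraphs is even. A critical digraph is strongly connected, since different components can be signed independently.

Whether a digraph has a cycle of even length is decidable in polynomial time (Robertson, Seymour and Thomas 1999; McCuaig 2004).

## Relative Expressiveness

### Prescribed polarities

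We begin with the situation where a modeller has decided that certain links are supports and certain others are attacks.

**Definition 2.** A *pattern* $\Pi$ is a signed digraph on $A$. An ADF *respects* $\Pi$ if all positive arcs are supporting links and all negative arcs are attacking links. All other links are unconstrained. The pattern *admits* $X$ if some ADF respecting it realises $X$. It is *universal* if it admits every $X\subseteq2^A$.

We write $\Pi_a$ for the set of all $b$ such that $(b,a)$ is an arc of $\Pi$, and $t_a=|\Pi_a|$ for the in-degree of $a$.

**Definition 3.** A statement $b\in\Pi_a$ *backs* $a$ in $M$ if

- $(b,a)$ is positive and $M$ gives $a$ and $b$ the same truth value, or
- $(b,a)$ is negative and $M$ gives them different truth values.

Let $B_a(M)$ be the set of statements backing $a$ in $M$. We call $M$ *exposed at $a$* if $B_a(M)=\emptyset$, and write $E_a$ for the set of such $M$. An interpretation that is exposed at no statement is *backed*.

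Intuitively, $b$ backs $a$ when it speaks for the truth value that $a$ currently has. We will often use three observations.

- **(O1)** For $S\subseteq A\setminus\{a\}$, we have $B_a(M\triangle S)=B_a(M)\triangle(S\cap\Pi_a)$.
- **(O2)** We have $B_a(M\triangle\{a\})=\Pi_a\setminus B_a(M)$ and $B_a(A\setminus M)=B_a(M)$.
- **(O3)** We have $|E_a|=2^{n-t_a}$. If $t_a\le n-2$ or $n$ is odd, exactly half of the members of $E_a$ are odd.

The first two follow from the definition. For (O3), note that in a member of $E_a$ the value of $a$ determines the values on $\Pi_a$, while all other values are free. Moreover, $E_a$ is closed under flipping a statement outside $\Pi_a\cup\{a\}$ and under complementation. Under the stated assumption, one of these operations changes parity.

The meaning of a pattern is that withdrawing backing cannot undo a refutation.

**Lemma 1.** *An ADF respects $\Pi$ if and only if, whenever $a$ refutes $M$ and $b\in B_a(M)$, the statement $a$ also refutes $M\triangle\{b\}$.*

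*Proof.* Let $(b,a)$ be a positive arc. It fails to be supporting exactly if there is an $N\not\ni b$ with $C_a(N)=\mathbf t$ and $C_a(N\cup\{b\})=\mathbf f$.

1. If $a\in N$, these equations say that $a$ refutes $N\cup\{b\}$ but not $N$. Here $b$ backs $a$ in $N\cup\{b\}$ and not in $N$.
2. If $a\notin N$, they say that $a$ refutes $N$ but not $N\cup\{b\}$. Here $b$ backs $a$ in $N$ and not in $N\cup\{b\}$.

So the violations of support are exactly the violations of the stated condition. For a negative arc, exchange $N$ and $N\cup\{b\}$. ∎

This gives a realisability criterion. Define the *cone* of $M$ at $a$ by
$$Q_a(M)=\{M\triangle S\mid S\subseteq B_a(M)\}.$$

**Proposition 2.** *A pattern admits $X$ if and only if for each $M\notin X$ there is an $a\in A$ with $Q_a(M)\cap X=\emptyset$.*

*Proof.* "only if": Some $a$ refutes $M$. By (O1) and repeated use of Lemma 1, it refutes all of $Q_a(M)$.

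"if": Let each $a$ refute exactly those $M$ with $Q_a(M)\cap X=\emptyset$. Since $M\in Q_a(M)$, no member of $X$ is refuted. By assumption, every other interpretation is. For $b\in B_a(M)$ we have $Q_a(M\triangle\{b\})\subseteq Q_a(M)$, so the ADF respects the pattern by Lemma 1. ∎

In particular, an isolated non-model can only be refuted at a statement where it is exposed. Hence:

> $(\ast)$ If an isolated non-model of $X$ is backed, the pattern does not admit $X$.

For positive results, it will be enough to refute exposed interpretations.

**Definition 4.** Let $\psi$ be a formula with model set $X$. For $b\in\Pi_a$, let $\lambda_{b,a}$ be the literal $b$ if $(b,a)$ is positive, and $\neg b$ otherwise. The ADF $D^\Pi_X$ has the acceptance formulas
$$\varphi_a=\Big(a\wedge\big(\psi\vee\bigvee_{b\in\Pi_a}\lambda_{b,a}\big)\Big)\vee\Big(\neg a\wedge\neg\psi\wedge\bigwedge_{b\in\Pi_a}\lambda_{b,a}\Big).$$

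**Lemma 3.** *The ADF $D^\Pi_X$ respects $\Pi$. It realises $X$ if every $M\notin X$ is exposed at some statement. Each $a$ with $t_a\ge1$ has at most $n-1-t_a$ dependent incoming links.*

*Proof.* By inspection of $\varphi_a$, the statement $a$ refutes exactly the members of $E_a\setminus X$. This gives the second claim, and the condition of Lemma 1 holds vacuously.

For the last claim, it suffices to show that $(a,a)$ is supporting. Otherwise $a$ would refute both $M$ and $M\triangle\{a\}$ for some $M$. By (O2), these cannot both be exposed at $a$ when $\Pi_a\neq\emptyset$. ∎

We can now say which prescriptions cost nothing.

**Theorem 4.** *For a pattern $\Pi$, the following are equivalent.*

1. *$\Pi$ is universal.*
2. *$\Pi$ admits $2^A\setminus\{M\}$ for every $M\subseteq A$.*
3. *No interpretation is backed.*
4. *Some initial component of $\Pi$ contains no positive cycle.*

*Proof.* Clearly (1) implies (2). By $(\ast)$, (2) implies (3), and by Lemma 3, (3) implies (1). It remains to show that a backed interpretation exists if and only if every initial component has a positive cycle.

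"only if": Let $M$ be backed and let $K$ be an initial component. Each $a\in K$ is backed by some statement, which also lies in $K$. Following such arcs backwards, we find a cycle in $K$ on which each statement backs the next. Along this cycle the truth value changes exactly at the negative arcs. So their number is even.

"if": Choose a positive cycle in each initial component. These cycles are disjoint. On each of them, assign truth values that change exactly at the negative arcs, so that each statement on it is backed. Every statement is reachable from the chosen cycles. Hence, as long as unassigned statements remain, there is an arc $(b,a)$ with $b$ assigned and $a$ unassigned. Give $a$ the value for which $b$ backs it. The resulting interpretation is backed. ∎

**Corollary 5.** *Universality of a pattern is decidable in polynomial time. A strongly connected pattern with only negative arcs is universal if and only if it has no cycle of even length.*

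*Proof.* Subdividing each positive arc once turns exactly the positive cycles into cycles of even length. So condition (4) can be tested with the even cycle algorithm. The second claim is a special case of Theorem 4. ∎

Thus a basic modelling question about ADFs contains the even cycle problem for digraphs.

**Example 1.** Over $\{x,y,z\}$, prescribe that $x$ attacks $y$ and that $y$ supports $x$. Every interpretation is exposed at $x$ or at $y$, so $z$ need not refute anything. Applying Definition 4 to $x$ and $y$, we realise $X_1$ by
$$\varphi_x\equiv(z\wedge x)\vee(\neg z\wedge y),\qquad \varphi_y\equiv(z\wedge\neg x)\vee(\neg z\wedge y),\qquad \varphi_z=z.$$
The only dependent links are $(z,x)$ and $(z,y)$, so this ADF is $1$-bipolar.

### Unprescribed polarities

Next we require certain links to be supporting or attacking, but allow their polarities to depend on the model set.

**Definition 5.** A digraph $G$ on $A$ is a *culprit set* if there is an $X\subseteq2^A$ such that every ADF realising $X$ has a dependent link in $G$. We call such an $X$ a *witness*.

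Equivalently, a witness is a model set that no signing of $G$ admits.

**Theorem 6.** *Let $G$ be a digraph on $A$, and assume that $n$ is odd or that $G$ is not critical. Then $G$ is a culprit set if and only if all its initial components are even digraphs. For odd $n$, the set $\mathit{Even}_A$ is a witness for every culprit set.*

*Proof.* "only if": If some initial component is not even, sign it without positive cycles and sign the other arcs arbitrarily. The resulting pattern is universal by Theorem 4, so there is no witness.

"if": Let $n$ be odd and consider any signing of $G$. By Theorem 4 it has a backed interpretation $M$. By (O2), $A\setminus M$ is backed as well. One of the two is odd, so by $(\ast)$ the signing does not admit $\mathit{Even}_A$. The case of even $n$ is Lemma 13 in the Appendix. ∎

**Example 2.** The complete digraph on three statements has five cycles, and each arc lies on exactly two of them. In any signing, the numbers of negative arcs on the five cycles therefore have an even sum, so they cannot all be odd. Hence the digraph is even, and $X_1$ has no bipolar realisation. This is the fact that Strass (2014) verified with a solver.

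The assumption in Theorem 6 cannot simply be dropped.

**Example 3.** Let $A=\{w,x,y,z\}$, and let $G$ consist of the cycles $x\to w\to y\to z\to x$ and $x\to z\to y\to x$. This is the digraph of Example 2 with one arc subdivided, so it is strongly connected and even. We show that it is not a culprit set.

Make the arcs of the first cycle positive and those of the second negative. Then the first cycle is the only positive one. By the proof of Theorem 4, the only backed interpretations are $\emptyset$ and $A$. In both, each statement is backed only by its predecessor on the first cycle.

For $S\subseteq A$, reverse the sign of each arc with exactly one end in $S$. The backed interpretations become $S$ and $A\setminus S$, with the same backers. By Proposition 2, this signing admits $X$ unless $S$ or $A\setminus S$ is an isolated non-model of $X$.

A witness would therefore have an isolated non-model in each of the eight complementary pairs. No two isolated non-models are neighbours, and eight pairwise non-neighbouring subsets of a four-element set form a parity class. But a parity class meets only four of the pairs.

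### Counting dependent links

By (O3), a universal pattern satisfies $\sum_a2^{-t_a}\ge1$. Conversely, whenever in-degrees give a sum of exactly one, the exposed sets can be made to fit together without overlap. The construction follows that of a prefix code from Kraft's equality.

**Lemma 7.** *Let $W\subseteq A$, and let $d_a\ge0$ for $a\in W$ be integers with $\sum_{a\in W}2^{-d_a}=1$. There is a pattern with all arcs inside $W$ such that $t_a=d_a$ for $a\in W$ and the sets $E_a$ for $a\in W$ partition $2^A$.*

*Proof.* We use induction on $|W|$. If $|W|=1$, the pattern without arcs works.

Otherwise the largest value $d$ among the $d_a$ is positive. Multiplying the equation by $2^d$ shows that this value occurs an even number of times. Choose distinct $a,a'$ with $d_a=d_{a'}=d$. Apply the induction hypothesis to $W\setminus\{a'\}$ with $d_a$ lowered to $d-1$, and let $E$ be the resulting exposed set of $a$.

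For each arc $(b,a)$, add an arc $(b,a')$ of the same sign. Then add a positive arc $(a',a)$ and a negative arc $(a,a')$. Both statements now have in-degree $d$. The new $E_a$ consists of the members of $E$ in which $a$ and $a'$ differ. The new $E_{a'}$ consists of the members of $E$ in which they agree. All other exposed sets are unchanged. ∎

Lower bounds come from counting isolated non-models.

**Lemma 8.** *Let $D$ realise $X$, and let $a$ have at most $k\le n-1$ dependent incoming links. If $k\ge1$ or $n$ is odd, then $a$ refutes at most $2^k$ odd isolated non-models of $X$.*

*Proof.* At least $n-1-k$ links from other statements to $a$ are supporting or attacking. So $D$ respects a pattern with $t_a=n-1-k$. Every isolated non-model refuted by $a$ lies in $E_a$, which has $2^k$ odd members by (O3). ∎

Together, the two lemmas describe how dependent links can be distributed over the statements.

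**Theorem 9.** *For each $a\in A$, let $k_a$ be an integer with $0\le k_a\le n-2$. Consider the ADFs in which each $a$ has at most $k_a$ dependent incoming links.*

1. *If $\sum_{a\in A}2^{k_a}\ge2^{n-1}$, they realise every $X\subseteq2^A$.*
2. *If $\sum_{a\in A}2^{k_a}<2^{n-1}$, and $n$ is odd or all $k_a\ge1$, they do not realise $\mathit{Even}_A$.*

*Proof.* (1) Put $d_a=n-1-k_a\ge1$, so that $\sum_a2^{-d_a}\ge1$. Add up the terms in non-increasing order. Both $1$ and the current partial sum are multiples of the next term, so the partial sums cannot jump over $1$. Hence Lemma 7 applies to some $W\subseteq A$.

Give each $a\notin W$ any $d_a$ incoming arcs. In the resulting pattern $\Pi$, every interpretation is exposed and $t_a=d_a$ for all $a$. By Lemma 3, $D^\Pi_X$ is as required.

(2) All $2^{n-1}$ odd interpretations have to be refuted, which Lemma 8 rules out. ∎

The proviso in (2) is needed. A statement of in-degree $n-1$ can be made to expose any one complementary pair of interpretations. For $n=4$ the odd interpretations form four such pairs, so $\mathit{Even}_A$ is bipolarly realisable by Lemma 3. Our main result has no such exception.

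**Theorem 10.** *For every $n\ge2$, the values of $\mathit{dep}(X)$ for $X\subseteq2^A$ are exactly $0,1,\dots,\kappa(n)$. That is,*
$$0\text{-BADF}^{su}<_e1\text{-BADF}^{su}<_e\dots<_e\kappa(n)\text{-BADF}^{su}\cong_e\text{ADF}^{su}.$$

*Proof.* We have $0\le\kappa(n)\le n-2$ and $n\cdot2^{\kappa(n)}\ge2^{n-1}$. So Theorem 9 gives $\mathit{dep}(X)\le\kappa(n)$ for all $X$. The formulas $\varphi_a=a$ show that $\mathit{dep}(2^A)=0$. Now let $1\le k\le\kappa(n)$. We construct a set of dependency $k$.

*Case 1: $k\ge2$ or $n$ is odd.* Apply Lemma 7 to a set $W$ of $2^\ell$ statements with all $d_a=\ell$. Add arbitrary signed arcs until every statement of $A$ has in-degree $n-1-k\ge\ell$. Call the result $\Pi$. Adding arcs only shrinks exposed sets, so the $E_a$ for $a\in W$ are still disjoint.

By (O3), each of them has $2^k$ odd members. Let $I$ be the set of these $2^{\ell+k}$ odd interpretations, and let $X=2^A\setminus I$. By Lemma 3, $D^\Pi_X$ is a $k$-bipolar realisation of $X$.

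All members of $I$ are isolated non-models. By Lemma 8, a $(k-1)$-bipolar realisation could refute at most $n\cdot2^{k-1}<2^{\ell+k}$ of them. Hence $\mathit{dep}(X)=k$.

*Case 2: $k=1$ and $n$ is even.* Since $\kappa(2)=0$, we have $n\ge4$. Fix $p\in A$ and let $A'=A\setminus\{p\}$. As $n-1$ is odd and $\kappa(n-1)\ge1$, Case 1 applies to $A'$. It gives a set $I$ of odd subsets of $A'$ with
$$|I|=2^{\lfloor\log_2(n-1)\rfloor+1}\ge n$$
such that $2^{A'}\setminus I$ has a $1$-bipolar realisation. Adding $\varphi_p=p$ yields a $1$-bipolar realisation of
$$X=\{M\subseteq A\mid M\cap A'\notin I\}.$$

Assume that a bipolar ADF realises $X$. It respects a pattern containing all links between distinct statements. Flipping any $b\ne p$ in a non-model gives a model. So by Lemma 1, if $a$ refutes $M$, then $B_a(M)\subseteq\{p\}$.

For each $a$, this condition leaves two candidates for $M\cap A'$. They are complementary in $A'$, so only one of them is odd. Thus each $a\neq p$ refutes at most two interpretations. For $a=p$, the candidate also determines the value of $p$, so $p$ refutes at most one.

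In total at most $2n-1$ interpretations are refuted. But $X$ has $2|I|\ge2n$ non-models, a contradiction. ∎

The upper bound is constructive. Definition 4 turns a formula $\psi$ into an equivalent $\kappa(n)$-bipolar ADF with $O(n(|\psi|+n))$ symbols, and the pattern used does not depend on $\psi$.

Figure 1 places the new levels in the hierarchy of Strass (2014).

$$
\begin{array}{c}
\kappa(n)\text{-BADF}^{su}\cong_e\text{ADF}^{su}\cong_e\text{LP}^{su}\cong_e\text{PL}\\
\vdots\\
1\text{-BADF}^{su}\\
|\\
\text{BADF}^{su}\\
|\\
\text{BADF}^{st}\cong_e\text{ADF}^{st}\cong_e\text{LP}^{st}\\
|\\
\text{AF}
\end{array}
$$

*Figure 1: Over $n$ statements, the passage from bipolar to general ADFs takes exactly $\kappa(n)$ strict steps. For $n=2,\dots,9$, this number is $0,1,1,2,3,4,4,5$. The relations involving argumentation frameworks (AF), logic programs (LP), propositional logic (PL) and stable models ($st$) are from Strass (2014).*

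### Typical vs. worst-case model sets

The lower bounds so far use carefully built model sets, most of them with very many isolated non-models. A uniformly random model set has only $1/2$ isolated non-models in expectation. One might therefore expect typical sets to be cheaper. In fact they do not save a single link.

**Theorem 11.** *For $n\ge3$, the fraction of sets $X\subseteq2^A$ with $\mathit{dep}(X)\ne\kappa(n)$ is at most*
$$3^{n^2}\exp\left(-\frac{2^{\,n/3-(\ell+2)^2}}{8n^3}\right).$$
*As $n\to\infty$, this bound is $\exp\big(-2^{\,n/3-O(\log^2n)}\big)$.*

*Proof.* Put $t=\ell+1$ and $j=(t+1)^2$, so that $n<2^t\le2n$. If $\mathit{dep}(X)<\kappa(n)$, then $X$ is admitted by a pattern in which every in-degree equals $n-1-(\kappa(n)-1)=t$. There are at most $3^{n^2}$ patterns. We fix one with all in-degrees $t$ and bound the probability that it admits a uniformly random $X$.

*Step 1: many backed interpretations have mostly backed neighbours.* Let $Z$ be the set of backed interpretations. By (O3),
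$$|Z|\ge2^n-n\,2^{n-t}\ge2^{n-t}.$$
Moreover, $Z$ is the model set of the clauses
$$\neg a\vee\bigvee_{b\in\Pi_a}\lambda_{b,a}\qquad\text{and}\qquad a\vee\bigvee_{b\in\Pi_a}\neg\lambda_{b,a}\qquad(a\in A),$$
each of which has $t+1$ literals. We apply the satisfiability coding lemma of Paturi, Pudlák and Zane (1999), stated as Lemma 14 in the Appendix. It shows that at most $2^{n-j/(t+1)}=2^{n-t-1}$ members of $Z$ have $j$ or more neighbours outside $Z$. The remaining members form a set $Z'$ with
$$|Z'|\ge2^{n-t-1}\ge\frac{2^n}{4n}.$$

*Step 2: each $M\in Z'$ yields a small obstruction.* Let $J$ be the set of all $b$ such that $B_a(M)=\{b\}$ for some $a$. For $b\in J$, the neighbour $M\triangle\{b\}$ is not backed. So $|J|<j$.

For each $a$ with $|B_a(M)|\ge2$, join two elements of $B_a(M)$ by an undirected edge. This gives a graph with $n$ vertices and at most $n$ edges. By Turán's theorem it has an independent set of size at least $n/3$. Removing $J$ from that set leaves a set $R$ with $|R|\ge n/3-j$. Since $M$ is backed, no $B_a(M)$ is empty, and so by construction no $B_a(M)$ is contained in $R$.

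Let $F_M$ be the event that $M\notin X$ and that $M\triangle\{b\}\in X$ for all $b\in A\setminus R$. If $F_M$ occurs, every cone $Q_a(M)$ meets $X$. By Proposition 2, the pattern then does not admit $X$. We have
$$\Pr(F_M)=2^{-1-n+|R|}\ge2^{-1-n+n/3-j}.$$

*Step 3: many obstructions are independent.* A Hamming ball of radius two has at most $n^2$ elements. So we can greedily choose at least $2^n/(4n^3)$ members of $Z'$ with pairwise distances at least three. Their events $F_M$ concern disjoint sets of interpretations and are thus independent. The probability that none of them occurs is at most
$$\exp\left(-\frac{2^n}{4n^3}\cdot2^{-1-n+n/3-j}\right)=\exp\left(-\frac{2^{\,n/3-j}}{8n^3}\right).$$
Summing over all patterns proves the claim. ∎

Nor does the worst case require exponentially many models.

**Proposition 12.** *For $n\ge5$ there is an $X\subseteq2^A$ with $|X|=O(n^3\log^2n)$ and $\mathit{dep}(X)=\kappa(n)$.*

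*Proof.* Let again $t=\ell+1$; now $t\le n-2$. There are at most $(2n)^{nt}$ patterns with all in-degrees $t$. For each of them, (O3) shows that a uniformly random odd interpretation is backed with probability at least $1-n2^{-t}\ge1/(2n)$.

Draw $m=\lfloor2n^2t\ln(2n)\rfloor+1$ odd interpretations independently. The probability that for some such pattern none of them is backed is at most $(2n)^{nt}e^{-m/(2n)}<1$. So we can fix a draw that contains a backed interpretation for every such pattern.

Let $X$ consist of the at most $nm$ neighbours of the drawn interpretations. All members of $X$ are even, so the drawn interpretations are isolated non-models. By $(\ast)$, no pattern with all in-degrees $t$ admits $X$. As in the previous proof, this gives $\mathit{dep}(X)=\kappa(n)$. ∎

## Discussion

We have measured the distance between bipolar and general ADFs under the two-valued model semantics. Over a fixed vocabulary of $n\ge2$ statements, each statement can always keep its self-link and $\lfloor\log_2n\rfloor$ further incoming links bipolar. For large $n$, almost no model set allows all statements to keep more. So a fixed bound on dependent links cannot provide full expressiveness on large vocabularies, although each further dependent link up to $\kappa(n)$ does add model sets.

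For a modeller who knows the polarity of only some links, Corollary 5 gives an efficient test of whether this knowledge excludes any model set. If it does, Theorem 4 shows that it already excludes a set with just one non-model. If it does not, Definition 4 builds a realisation directly from a formula.

Two of our finer results are incomplete for even $n$. We have not determined which critical digraphs are culprit sets, and Example 3 shows that evenness is not the right criterion for them. Likewise, Theorem 9 does not give the exact condition when some statements are allowed no dependent link at all. Neither gap affects Theorems 4, 10 or 11.

It would also be interesting to know the least number of models that forces dependency $\kappa(n)$, for which Proposition 12 gives only an upper bound. Finally, the same questions can be asked for the admissible, complete and preferred semantics. For stable models they are void, since bipolar ADFs already match general ones there (Strass 2014).

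## Appendix

**Lemma 13.** *Let $n$ be even, and let $G$ be a digraph on $A$ that is not critical and whose initial components are all even digraphs. Then $G$ is a culprit set.*

*Proof.* In each initial component, choose a minimal vertex set inducing an even digraph. The chosen sets induce critical, and hence strongly connected, digraphs. Let $W$ be their union.

*Case 1: $W\ne A$.* Choose $p$ at maximal directed distance from $W$. Every other statement is still reachable from $W$ in $G-p$. So each initial component of $G-p$ meets one of the chosen sets. It then contains that set and is even. We show that
$$X=\{M\subseteq A\mid M\setminus\{p\}\text{ is even}\}$$
is a witness.

Take any signing of $G$. By Theorem 4, its restriction to $G-p$ has a backed interpretation $N\subseteq A\setminus\{p\}$. Since $n-1$ is odd, (O2) lets us take $N$ to be odd. The statement $p$ has an incoming arc, so we can choose $M\in\{N,N\cup\{p\}\}$ in which some statement backs $p$.

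Now $M\notin X$, and every $B_a(M)$ contains some $b\neq p$. For such $b$ we have $M\triangle\{b\}\in X$. By Proposition 2, the signing does not admit $X$.

*Case 2: $W=A$.* Then $G$ is a disjoint union of critical digraphs, and there are at least two of them. Let $K$ be the vertex set of one, and let $K'=A\setminus K$. Every signing has a backed interpretation by Theorem 4. As no arc joins $K$ and $K'$, the backed interpretations are closed under $M\mapsto M\triangle K$ and $M\mapsto M\triangle K'$.

If $|K|$ is odd, every signing therefore has an odd backed interpretation. By $(\ast)$, $\mathit{Even}_A$ is a witness.

Otherwise both operations preserve parity. Fix $p\in K$ and $q\in K'$. Let $I$ consist of the even interpretations containing both $p$ and $q$ and the odd interpretations containing neither. The two operations let us set the values of $p$ and $q$ at will, so every signing has a backed interpretation in $I$. No two members of $I$ are neighbours. By $(\ast)$, the set $2^A\setminus I$ is a witness. ∎

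For completeness, we include the standard proof of the form of the satisfiability coding lemma that we used.

**Lemma 14** (Paturi, Pudlák and Zane 1999). *Let $Z\subseteq 2^A$ be the model set of a set of clauses with at most $w$ literals each. At most $2^{n-j/w}$ members of $Z$ have $j$ or more neighbours outside $Z$.*

*Proof.* Assign the atoms in uniformly random order. If some clause has all literals already false except for one on the current atom, make that literal true, using the first such clause. Otherwise toss a fair coin.

Let $M\in Z$ have at least $j$ neighbours outside $Z$. For each such neighbour $M\triangle\{b\}$, there is a clause whose only literal true in $M$ is on $b$. With probability at least $1/w$, the atom $b$ comes last among the atoms of that clause. In that case no coin is tossed for $b$ on the run that produces $M$.

So, averaged over the order, this run has at most $n-j/w$ coin tosses. By convexity, $M$ is produced with probability at least $2^{-n+j/w}$. These probabilities sum to at most one. ∎
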